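# On the Mixing Rate Needed for Spatial Cross-Validation Bandwidth Choice

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a stationary $\mathbb R^d$-valued field on $\mathbb Z^N$ whose mixing coefficient between two sets, with $m$ sites in total and at distance $t$, is $O(m^kt^{-\mu})$. Jiang, Ling, Lu, Tjøstheim and Zhang (2020) showed that leave-one-out cross-validation chooses an asymptotically optimal non-adaptive bandwidth for a kernel density estimator of order $r$ if $\mu>4Nr$. We study how far this condition can be relaxed. We assume bounded four-site densities, a compactly supported kernel $K$ with a mild Fourier condition, and a bandwidth interval of order $n^{-1/(2r+d)}$. Our negative results also assume that $2K(0)>\int K^2$ and that the interval starts below the optimal bandwidth. Put $\theta=d/(2r+d)$. For $k\ge4$, and hence when $k$ is unspecified, cross-validation is optimal for all such fields if and only if $\mu>2N$. In the same case, its vertical error has the independent-data rate for all such fields if and only if $\mu\ge(2+\theta)N$. For $2/(2-\theta)\le k\le2$, the critical exponent for optimality is $Nk(1-\theta/2)$. For $2<k<4$ we give bounds that do not meet. The counterexamples are pairwise independent, so their mean integrated squared error is exactly that of independent data.

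**Keywords:** Cross-validation; kernel density estimation; spatial lattice data; Takahata's mixing condition; pairwise independence; Pólya urn.

## 1 Introduction

Least squares cross-validation is a standard way of choosing the bandwidth of a kernel density estimator. For independent data its asymptotic optimality goes back to Hall (1983) and Stone (1984). It is also applied to lattice data, so it is natural to ask how much spatial dependence it tolerates.

Mixing conditions for random fields involve the sizes of two sets of sites as well as their distance. A common one, associated with Takahata (1983), is
$$\alpha(S,S')\le C(|S|+|S'|+1)^k\,\mathrm{dist}(S,S')^{-\mu},\qquad k>1. \tag{1.1}$$
Another, associated with Neaderhouser (1980), has the smaller factor $\min(|S|,|S'|)$. Moment calculations involve only boundedly many sites at a time, and so they cannot distinguish these conditions.

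For time series, Hart and Vieu (1990) proved optimality under fast polynomial mixing. Kim and Cox (1997) bounded the vertical error, that is, the bandwidth-dependent part of the difference between the criterion and the true loss. Their rate approaches the independent-data rate of Marron (1987) only as $\mu\to\infty$. The closest work is Jiang *et al.* (2020), who obtained both optimality and the independent-data rate on $\mathbb Z^N$ under (1.1) with $\mu>4Nr$. For $N=1$ and $r=2$ this reads $\mu>8$, which they compare with $\mu>922$ for Hart and Vieu. We know of no weaker published condition for this class of fields, and of no necessary one. Related work treats other models: Hall *et al.* (1995) and Claeskens and Hall (2002) consider functions of Gaussian processes, and Lerasle (2011) proves oracle inequalities for penalised model selection with $\beta$- or $\tau$-mixing sequences.

This paper makes three contributions. First, we replace $4Nr$ by $2N$ for optimality, and by $(2+\theta)N$ for the independent-data rate, where $\theta=d/(2r+d)$. Second, we show that $\mu>N\max\{1,k(1-\theta/2)\}$ also suffices for optimality. The proof applies (1.1) to random subsets of growing size. Third, we construct pairwise independent fields which show that the first two conditions are best possible for $k\ge4$, and that the last exponent is best possible for $2/(2-\theta)\le k\le2$. Thus the cardinality factor in (1.1) does affect the answer.

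All results concern a non-adaptive bandwidth chosen from an interval of the optimal order. We assume bounded joint densities at up to four sites, and a compactly supported kernel satisfying an integrability condition on its Fourier transform. The counterexamples need $2K(0)>\int K^2$ and, for failure of optimality, an interval that starts below the optimal bandwidth.

Several of the ideas have earlier sources. Estimating a squared $\ell^2$ norm from coincidences in a small subsample comes from distribution testing (Goldreich and Ron 2000; Batu *et al.* 2013). Our tail recursion is modelled on Hoffmann-Jørgensen (1974). Uncorrelated or pairwise independent counterexamples to the central limit theorem, including constructions with infinitely many scales, are due to Herrndorf (1983), Janson (1988) and Bradley (1989). Distances between urn sampling and independent sampling were bounded by Stam (1978) and Diaconis and Freedman (1980). We need a second-order version, in which two opposite urn schemes cancel.

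Section 2 fixes the notation, Section 3 states the results, and Section 4 discusses their scope. The assumptions are in Appendix A and the proofs in Appendix B.

## 2 Spatial cross-validation: Basic quantities

Let $\{X_i,\ i\in\mathbb Z^N\}$ be a strictly stationary $\mathbb R^d$-valued field with marginal density $f$. It is observed on a rectangle $I$ with $n$ sites. Limits are taken as $n\to\infty$, with no restriction on the ratios of the sides. Write $K_h(x)=h^{-d}K(x/h)$ and $\hat f_h(x)=n^{-1}\sum_{i\in I}K_h(x-X_i)$. For a weight function $w$, define
$$ISE(h)=\int(\hat f_h-f)^2w,\qquad MISE(h)=E\,ISE(h),$$
$$SCV(h)=\int\hat f_h^2w-\frac2{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j)w(X_j).$$

Let $h_0=n^{-1/(2r+d)}$, and let $\hat h$ be the smallest minimiser of $SCV$ over $\mathcal H_n=[c_1h_0,c_2h_0]$. We call $\hat h$ *asymptotically optimal* if
$$\frac{ISE(\hat h)}{\inf_{\mathcal H_n}ISE}\to1\quad\text{and}\quad\frac{MISE(\hat h)}{\inf_{\mathcal H_n}MISE}\to1\quad\text{in probability.} \tag{2.1}$$
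As in Jiang *et al.* (2020), the *vertical error* is
$$V(h)=SCV(h)-ISE(h)-T,\qquad T=\int f^2w-\frac2n\sum_{i\in I}f(X_i)w(X_i).$$
The term $T$ does not depend on $h$.

Put $R_K=\int K^2$, $m_w=\int fw$ and $B_f(x)=(r!)^{-1}\int K(u)(u\cdot\nabla)^rf(x)\,du$. For independent data, $MISE(ch_0)/h_0^{2r}$ tends to
$$\mathcal M(c)=c^{2r}\int B_f^2w+R_Km_wc^{-d}.$$
The condition $\mathcal M'(c_1)<0$ says that $\mathcal H_n$ starts below the optimal bandwidth.

## 3 Critical mixing rates for spatial cross-validation

Assumptions (K), (D1), (W) and (H) of Appendix A are in force throughout this section. Assumption (D2) bounds the joint densities, and (M) is the mixing condition (1.1).

### 3.1 Conditions under which cross-validation works

We begin with the vertical error.

**Theorem 3.1** Suppose that (D2) and (M) hold with $\mu>2N$ and any $k$. For every nonrandom sequence $h\in\mathcal H_n$,
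$$\frac{|V(h)|}{MISE(h)}=O_P\big(n^{-\theta/2}+n^{1-\mu/(2N)}\big). \tag{3.1}$$

**Remark:** The first term is the independent-data rate in Theorem 3.1 of Jiang *et al.* (2020). It dominates when $\mu\ge(2+\theta)N$. In particular, $\mu\ge3N$ suffices for every $r$ and $d$.

The next theorem gives optimality, and takes advantage of a small value of $k$.

**Theorem 3.2** Suppose that (D2) and (M) hold, and that
$$\mu>2N\qquad\text{or}\qquad\mu>N\max\{1,k(1-\theta/2)\}.$$
Then
$$\sup_{h\in\mathcal H_n}\frac{|V(h)|+|ISE(h)-MISE(h)|}{MISE(h)}\to0\quad\text{in probability},$$
and $\hat h$ is asymptotically optimal.

### 3.2 Pairwise independent fields on which cross-validation fails

We now turn to the converse results. Each uses a single stationary field, observed on growing cubes.

**Theorem 3.3** Suppose that $2K(0)>R_K$ and $\mathcal M'(c_1)<0$, and that one of the following holds:

(i) $k\ge4$ and $\mu\le2N$;

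(ii) $2<k<4$ and $\mu<N\{2-\theta(4-k)/2\}$;

(iii) $1<k\le2$ and $\mu<Nk(1-\theta/2)$.

Then there is a stationary, pairwise independent field with marginal density $f$ that satisfies (D2) and (M) and has the following property. Along a sequence of cubes $I_j$ there are events $E_j$, with $\liminf P(E_j)>0$, conditionally on which $\hat h/h_0\to c_1$ in probability and both ratios in (2.1) converge in probability to constants greater than one.

**Remark:** On $E_j$, cross-validation runs to the lower end of the interval. The limiting MISE ratio is $\mathcal M(c_1)/\min_{[c_1,c_2]}\mathcal M$, which is unbounded as $c_1\downarrow0$. At up to $4r$ distinct sites, the joint density of the field lies between $\frac12\prod f(x_i)$ and $2\prod f(x_i)$. Hence the conditional density assumptions of Jiang *et al.* (2020) hold as well.

The last theorem shows that the second term in (3.1) is attained.

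**Theorem 3.4** Suppose that $2K(0)>R_K$, $k\ge4$ and $2N\le\mu<(2+\theta)N$. There is a stationary, pairwise independent field with marginal density $f$ satisfying (D2) and (M), together with cubes $I_j$ and events $E_j$ with $\liminf P(E_j)>0$, such that the following holds. For each $c\in[c_1,c_2]$, conditionally on $E_j$,
$$n^{\mu/(2N)-1}\,\frac{V(ch_0)}{MISE(ch_0)}$$
converges in probability to a nonzero constant. Consequently, for $k\ge4$, the rate $O_P(n^{-\theta/2})$ can fail for every $\mu<(2+\theta)N$.

## 4 Further discussion

(1) Table 1 displays the results on optimality for a second-order kernel and scalar data. On the plane, with $k$ unspecified, the condition $\mu>16$ becomes $\mu>4$ for optimality and $\mu\ge4.4$ for the independent-data rate. Neither can be relaxed.

Table 1: Conditions on $\mu$ when $r=2$ and $d=1$. The earlier sufficient condition is $\mu>8N$ in every row.

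| Range of $k$ | Always optimal if | Counterexample if |
|---|---|---|
| $1<k<10/9$ | $\mu>N$ | $\mu<0.9kN$ |
| $10/9\le k\le2$ | $\mu>0.9kN$ | $\mu<0.9kN$ |
| $2<k<4$ | $\mu>\min(0.9k,2)N$ | $\mu<(1.6+0.1k)N$ |
| $k\ge4$ | $\mu>2N$ | $\mu\le2N$ |

(2) The exponent $Nk(1-\theta/2)$ has an informal explanation. Cross-validation needs the counts in about $n^\theta$ cells of width $h_0$ to have multinomial dispersion. Their dispersion can be read off from coincidences among only $m\approx n^{1-\theta/2}$ observations. Condition (1.1) forbids distant parts of the sample to share a random dispersion when $m^kn^{-\mu/N}\to0$.

(3) Neaderhouser's condition implies (1.1) for every $k>1$, so under it $\mu>N$ suffices. For $N<\mu\le2N$, it therefore guarantees optimality, while Takahata's condition with unspecified $k$ does not.

(4) We have not determined the critical exponent for $2<k<4$ or for $k<2/(2-\theta)$. We have also not settled the case $\mu=Nk(1-\theta/2)$ for $k\le2$. Adaptive bandwidths and the average squared error are not treated.

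## Appendix A: Mixing coefficients and assumptions

For finite disjoint sets $S,S'\subset\mathbb Z^N$, let $\alpha(S,S')$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_i,i\in S)$ and $B\in\sigma(X_i,i\in S')$. Real variables $Y,Y'$ measurable with respect to these two $\sigma$-fields satisfy $|\mathrm{cov}(Y,Y')|\le4\|Y\|_\infty\|Y'\|_\infty\alpha(S,S')$; see Doukhan (1994, Section 1.2).

**(K)** $K$ is symmetric, continuous and compactly supported, and $\int K=1$. Its moments of total degree $1,\dots,r-1$ vanish, where $r\ge2$. Its Fourier transform satisfies $\int\sup_{1\le c\le2}|\hat K(ct)|\,dt<\infty$.

**(D1)** $f$ is bounded and $r$ times continuously differentiable.

**(D2)** The joint densities at up to four distinct sites exist and are uniformly bounded.

**(W)** $w\ge0$ is bounded, measurable and compactly supported, and $m_w>0$.

**(H)** $0<c_1<c_2<\infty$ are fixed.

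**(M)** Inequality (1.1) holds for all finite disjoint nonempty $S,S'$, with Euclidean distance and $\mu>0$.

**Remarks:** The Fourier condition in (K) is not among the non-adaptive assumptions listed by Jiang *et al.* (2020), although their bound (B.37) uses integrability of $\hat K$. It holds for every product of continuous, compactly supported, piecewise polynomial kernels, such as the Epanechnikov and biweight kernels. The inequality $2K(0)>R_K$ holds for every nonnegative kernel that is largest at zero.

## Appendix B: Proofs

Throughout, $C$ denotes a constant that may change between occurrences. Let $F$ be the law with density $f$, and put
$$\nu=\mu/N,\quad D=h_0^{-d}=n^\theta,\quad\rho=D/n=h_0^{2r},\quad\Xi=\sum_{i\in I}(\delta_{X_i}-F),\quad B_h=K_h*f-f.$$
If (M) holds with $\mu>N$, the covariance inequality gives, for $|u|\le1$,
$$n^{-1}E|\Xi(u)|^2\le C\sum_{i\in\mathbb Z^N}\min\Big\{\int|u|^2dF,\ (1+|i|)^{-\mu}\Big\}. \tag{B.1}$$
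The right side is bounded, and tends to zero with $\int|u|^2dF$.

Call a real kernel $G=G_n$ *admissible* if it vanishes unless $|x-y|\le Ch_0$ and $|x|\le C$, and if
$$G(x,y)=D\int u_t(x)v_t(y)\,\pi(dt) \tag{B.2}$$
for complex functions $|u_t|,|v_t|\le C$ and a positive measure $\pi$ of mass at most $C$. Define
$$H(x,y)=\{(\delta_x-F)\otimes(\delta_y-F)\}(G),\qquad Q(G)=\sum_{i\ne j\in I}H(X_i,X_j).$$
Then $|H-G|\le C$, and $H$ has the form (B.2) with $u_t$ and $v_t$ centred.

The following two kernels are admissible, uniformly in $h\in\mathcal H_n$:
$$G_1(x,y)=K_h(x-y)w(y),\qquad G_2(x,y)=\int K_h(z-x)K_h(z-y)w(z)\,dz.$$
For $G_1$, use Fourier inversion, with $u_t(x)=e^{\mathrm it\cdot x/h}$ and $\pi(dt)$ proportional to $|\hat K(t)|dt$. For $G_2$, let $K$ be supported in $(-\kappa/2,\kappa/2)^d$. Take $t=(s,\varepsilon)$, where $s\in[0,\kappa)^d$ and the $\varepsilon_e$, $e\in\mathbb Z^d$, are independent fair signs. Put $u_t(x)=\sum_e\varepsilon_eK(s+\kappa e-x/h)$, and let $v_t$ be the same sum with the extra factors $w(h(s+\kappa e))$.

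### B1 Auxiliary lemmas and their proofs

The first lemma reduces all four theorems to the behaviour of $Q$.

**Lemma B.1** Assume (K), (D1), (D2), (W) and (H). Suppose that (M) holds with $\mu>N$, or that the field is pairwise independent. Write $h=ch_0$.

(i) $MISE(h)/\rho\to\mathcal M(c)$ uniformly on $[c_1,c_2]$.

(ii) For every nonrandom sequence $c\in[c_1,c_2]$,
$$\frac{ISE(h)}\rho=\mathcal M(c)+\frac{Q(G_2)}{nD}+o_P(1),\qquad\frac{V(h)}\rho=-\frac{2Q(G_1)}{(n-1)D}+O_P(D^{-1/2}).$$

(iii) As processes in $c$, $\{ISE(h)/\rho\}^{1/2}$ and $V(h)/\rho$ are asymptotically equicontinuous in probability.

**Proof.** In both cases $E|\Xi(u)|^2\le Cn\|u\|_\infty^2$. Direct expansion gives
$$ISE(h)=\int B_h^2w+\frac2n\Xi\{K_h*(B_hw)\}+\frac1{n^2}\sum_iH_2(X_i,X_i)+\frac{Q(G_2)}{n^2},$$
$$V(h)=-\frac{2Q(G_1)}{n(n-1)}-\frac2n\Xi(B_hw),$$
where $H_2$ is the centred version of $G_2$.

By Taylor's formula, $B_{ch_0}/h_0^r\to c^rB_f$ and $\partial_cB_{ch_0}=O(h_0^r)$, uniformly in $c$ and on the support of $w$. The terms linear in $\Xi$ are therefore $O_P(h_0^rn^{-1/2})=O_P(\rho D^{-1/2})$. For $\Xi(B_hw)$ this holds uniformly in $c$, by integrating the derivative. Also $D^{-1}\int G_2(x,x)dF\to R_Km_wc^{-d}$ uniformly, and the diagonal sum obeys the law of large numbers by the variance bound. This proves (ii).

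For (i), $EQ(G_2)=0$ under pairwise independence. Otherwise $|EH_2(X_i,X_j)|\le C\min(1,D|i-j|^{-\mu})$, and so $EQ(G_2)=o(nD)$ uniformly.

For (iii), let $\omega_\eta(t)=\sup_{|c-c'|\le\eta}|\hat K(ct)-\hat K(c't)|$. By (K) and dominated convergence, $\int\omega_\eta\to0$ as $\eta\to0$. Plancherel's identity, Fourier inversion and the variance bound show that both
$$\sup_{|c-c'|\le\eta}\|(K_{ch_0}-K_{c'h_0})*\Xi\|_2^2$$
and the $\eta$-modulus of continuity of $c\mapsto(\Xi\otimes\Xi)(G_1)$ have expectation at most $CnD\int\omega_\eta$. Finally,
$$Q(G_1)=(\Xi\otimes\Xi)(G_1)-h^{-d}K(0)\sum_iw(X_i)+O(n)$$
uniformly in $c$. Together with the bounds on $B_h$, this gives (iii). ∎

**Lemma B.2** Assume (D2), and suppose that $\alpha(S,S')\le C_0\,\mathrm{dist}(S,S')^{-\mu}$ whenever $|S|+|S'|\le4$, where $C_0\ge1$ and $2<\nu<3$. For admissible $G$,
$$EQ(G)^2\le CC_0(n^2D+n^{4-\nu}D^2),$$
where $C$ does not depend on $C_0$. No smoothness of $f$ is required.

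**Proof.** Write $H_{ij}=H(X_i,X_j)$. The bound $|H|\le|G|+C$ and (D2) give $EH_{ij}^2\le CD$. They also give $E|H_{ij}H_{i'j'}|\le C$ when at least three of the sites are distinct. Thus the terms with two distinct sites contribute $O(n^2D)$.

Suppose that there are three distinct sites. Choose one that occurs only once, and let $t$ be its distance from the other two. By (B.2) and centring,
$$|EH_{ij}H_{i'j'}|\le C\min(1,C_0D^2t^{-\mu})\le CC_0Dt^{-\mu/2}.$$
Since $\mu/2>N$, these terms contribute $O(C_0n^2D)$.

For four distinct sites, insert (B.2) twice, and write each fourth moment as a cumulant plus three pairings. After integration, a pairing is the expectation of $H_{ij}H_{i'j'}$ under the law in which its two pairs are independent. This law has a bounded density. If the distances within the two pairs are $t_1$ and $t_2$, the pairing is therefore at most
$$C\min\{1,C_0^2D^2(t_1t_2)^{-\mu}\}\le CC_0D(t_1t_2)^{-\mu/2}$$
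in absolute value. The pairings contribute $O(C_0n^2D)$.

Four sites of diameter $t$ can be split into two groups at distance at least $t/3$. Making the groups independent changes each moment by $O(C_0t^{-\mu})$ and makes the cumulant vanish. The cumulants therefore contribute at most
$$CC_0D^2n\sum_{t=1,2,4,\dots}\min(n,t^N)^3t^{-\mu}\le CC_0D^2n^{4-\nu}.\qquad∎$$

The next lemma is a law of large numbers for the dispersion of cell counts. It is the main step for $\mu\le2N$.

**Lemma B.3** Assume (D2) and (M), with $\max\{1,k(1-\theta/2)\}<\nu\le2$. Uniformly over finite families $\mathcal A$ of disjoint Borel subsets of a fixed bounded set, each of Lebesgue measure at most $C/D$,
$$E\Big|\frac1n\sum_{A\in\mathcal A}\Xi(A)^2-\sum_{A\in\mathcal A}F(A)\Big|\to0.$$

**Proof.** By increasing $k$ if necessary, we may assume that $p:=k(1-\theta/2)$ lies in $(1,\nu)$. Take any sequence of families. Put $\xi_i=(1_A(X_i)-F(A))_{A\in\mathcal A}$, and $S_b=\sum_{i\in b}\xi_i$ for a set of sites $b$. For $i\ne j$,
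$$|E\langle\xi_i,\xi_j\rangle|\le C|i-j|^{-\mu},\qquad E|\langle\xi_i,\xi_j\rangle|\le C/D. \tag{B.3}$$
The first bound follows by applying the covariance inequality to $\sum_A\varepsilon_A1_A$ and averaging over independent fair signs $\varepsilon_A$. The second follows from (D2).

Consequently $E\|S_b\|^2\le C|b|$ for every $b$, and $W_n=\|S_I\|^2/n$ has mean $\sum_AF(A)+o(1)$. It remains to show that $E|W_n-EW_n|\to0$.

We use nested partitions $\mathcal B_g$ of $I$ into $2^g$ boxes. Start with $I$, whose sides are the initial *nominal* sides. At each step, choose a coordinate with the largest nominal side, halve that nominal side, and cut every box in that coordinate as evenly as possible. Write $l=l_g=n2^{-g}$, and use only generations with $l\ge4^N$.

Each box has size of order $l$. In every coordinate that has been cut, the nominal side is at least $l^{1/N}/2$. The boxes form a grid, in which each has at most $3^N$ neighbours, counting itself. Boxes that are not neighbours are at distance at least $l^{1/N}/C$.

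*Step 1: inner products can be estimated from few sites.* Let $b,b'$ be sets of at most $Cl$ sites, possibly equal. Let $1\le\lambda\le Cl$, $a\ge1$ and $m=\lceil a(l/\lambda)^{1-\theta/2}\rceil$. Draw $m$ sites from $b$ uniformly with replacement, and let $\tilde S$ be $|b|/m$ times the sum of the corresponding $\xi_i$. Construct $\tilde S'$ independently from $b'$. Write $E_*$ for expectation over the draws, and $Y=\|S_b\|^2+\|S_{b'}\|^2$. We claim that
$$E_*\big(\langle\tilde S,\tilde S'\rangle-\langle S_b,S_{b'}\rangle\big)^2\le Ca^{-1}(Y+\lambda l)^2. \tag{B.4}$$

Let $\mathbf N$ be the vector of cell counts in $b$. Then $\|\mathbf N\|\le\|S_b\|+ClD^{-1/2}$. The vector $\tilde S$ has mean $S_b$ and covariance matrix at most $(|b|/m)\,\mathrm{diag}(\mathbf N)$, and likewise for $\tilde S'$. The error in (B.4) is a sum of two linear terms and one bilinear term in the sampling errors, and these are orthogonal. Its mean square is therefore at most $C(\omega Y+\omega^2)$, where $\omega=(l/m)(Y^{1/2}+lD^{-1/2})$.

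Since $\theta<1$ and $D\ge(l/\lambda)^\theta$, we have $l/m\le C(\lambda l)^{1/2}/a$ and $l^2/(mD^{1/2})\le\lambda l/a$. Hence $\omega\le C(Y+\lambda l)/a$, which proves (B.4).

*Step 2: a tail bound.* For $b\in\mathcal B_g$, put $Z_b=l^{-1/2}S_b$. We show that for some $\epsilon>0$ and all $\lambda>0$,
$$\tau_g(\lambda):=\max_{b\in\mathcal B_g}P(\|Z_b\|^2>\lambda)\le C(\lambda^{-3}+l^{-\epsilon}\lambda^{-p}). \tag{B.5}$$

Let $1\le\lambda\le Cl$. Apply Step 1 with $b=b'$ and a large constant $a$, and take the median of $O(\log l)$ independent repetitions. This estimates $\|Z_b\|^2$ within $(\|Z_b\|^2+\lambda)/10$, except with conditional probability $l^{-3}$. Say that $b$ is flagged if the estimate exceeds $\lambda/2$. Outside the exceptional event, $b$ is flagged if $\|Z_b\|^2>\lambda$, and is not flagged if $\|Z_b\|^2\le\lambda/4$. In particular, it is flagged with probability at most $C/\lambda$.

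Take three boxes, no two of them neighbours, with independent draws. Given the draws, each flag depends on $O\{(l/\lambda)^{1-\theta/2}\log l\}$ sites. Apply (M) twice and then average over the draws. For $0<\epsilon<\min(p-1,\nu-p)$, this gives
$$P(\|Z_b\|^2>\lambda\text{ for all three})\le C\lambda^{-3}+C(l/\lambda)^p(\log l)^kl^{-\nu}\le C(\lambda^{-3}+l^{-\epsilon}\lambda^{-p}). \tag{B.6}$$
The final bound is trivial for $\lambda<1$. It also holds for $\lambda>Cl$, since $\|Z_b\|^2\le Cl$.

Now divide a box $b\in\mathcal B_g$ into its $J=2^u$ descendants in $\mathcal B_{g+u}$, and put $N_0=2\cdot3^N$. Suppose that $\|S_b\|>(\lambda l)^{1/2}$. Then either one descendant sum has norm above $(\lambda l)^{1/2}/(2N_0)$, or more than $N_0$ of them have norm above $(\lambda l)^{1/2}/(2J)$. In the second case, three of these descendants are pairwise non-neighbours. By (B.6),
$$\tau_g(\lambda)\le J\,\tau_{g+u}\Big(\frac{J\lambda}{4N_0^2}\Big)+C_J(\lambda^{-3}+l^{-\epsilon}\lambda^{-p}).$$
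Fix $J$ so large that $(4N_0^2)^3J^{1+\epsilon-p}\le1/2$. If (B.5) holds at generation $g+u$ with constant $C_*$, it then holds at generation $g$ with constant $C_*/2+C_J$. It is trivial when $l<4^NJ$, because $Z_b$ is then bounded. Induction proves (B.5).

*Step 3: Gram matrices of disjoint collections are nearly independent.* Put $\Gamma_{bb'}=\langle Z_b,Z_{b'}\rangle$ for $b,b'\in\mathcal B_g$. Let $\Gamma^{(1)},\Gamma^{(2)}$ be the submatrices belonging to two disjoint collections of boundedly many boxes. Write $\|\phi\|_{BL}$ for the sum of the supremum norm and the Lipschitz constant of $\phi$. After decreasing $\epsilon$, we have
$$|\mathrm{cov}\{\phi_1(\Gamma^{(1)}),\phi_2(\Gamma^{(2)})\}|\le Cl^{-\epsilon}\|\phi_1\|_{BL}\|\phi_2\|_{BL},\qquad|E\Gamma_{bb'}|\le Cl^{-\epsilon}\quad(b\ne b'). \tag{B.7}$$

To see this, we may assume that $l$ is large. Fix a small $\eta>0$, and remove from each box its last $\lceil l^{(1-\eta)/N}\rceil$ layers in every coordinate that has been cut. The trimmed boxes are at mutual distance at least $l^{(1-\eta)/N}$. Trimming removes $O(l^{1-\eta/N})$ sites from a box, so it changes each $\Gamma_{bb'}$ by $O(l^{-\eta/(2N)})$ in $L^1$. By (B.3), a trimmed off-diagonal entry has mean $O(l^{1-(1-\eta)\nu})$. This proves the second bound.

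Next, replace each trimmed entry by its estimate from Step 1, with $\lambda=1$, $a=l^\eta$ and independent draws. The error in $L^1$ is $O(l^{-\eta/2})$. Given the draws, the mixing coefficient between the two estimated matrices is $O(l^{p-\nu+\eta(k+\nu)})$, a negative power of $l$ for small $\eta$. The conditional means of $\phi_1$ and $\phi_2$ depend on independent draws, so they are uncorrelated. This proves the first bound.

*Step 4: no direction carries a fixed share of the dispersion.* Let $\Sigma_g=n^{-1}\sum_{b\in\mathcal B_g}S_bS_b^\top$, and use the Frobenius norm for matrices. We show that for some $\epsilon'>0$ and every fixed $g$,
$$\limsup_{n\to\infty}E\|\Sigma_g\|\le C2^{-\epsilon'g}. \tag{B.8}$$

The difference $\Sigma_{g-1}-\Sigma_g$ equals $2^{-g}\sum Z_bZ_{b'}^\top$ plus its transpose, where the sum has one term for each pair of siblings in $\mathcal B_g$. Let $\chi$ equal one on $(-\infty,1]$, zero on $[2,\infty)$, and be linear between. For $\lambda\ge1$, put $\bar Z_b=Z_b\chi(\|Z_b\|^2/\lambda)$. By (B.5), this truncation changes each outer or inner product by $O(\lambda^{1-p})$ in $L^1$.

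The variable $\langle\bar Z_b,\bar Z_e\rangle$ is a function of the Gram matrix of $b$ and $e$, with $BL$ norm $O(\lambda)$ once its off-diagonal argument is clipped at $\pm2\lambda$. For different sibling pairs $(b,b')$ and $(e,e')$, (B.7) therefore gives
$$|E\langle\bar Z_b,\bar Z_e\rangle\langle\bar Z_{b'},\bar Z_{e'}\rangle|\le C(\lambda^2l^{-\epsilon}+\lambda^{2-2p}).$$
These are the cross terms of $E\|\sum\bar Z_b\bar Z_{b'}^\top\|^2$, and each diagonal term is at most $4\lambda^2$. With $x_g=\max(2^{-g},l_g^{-\epsilon})$ and $\lambda=x_g^{-1/(2p)}$, we obtain
$$E\|\Sigma_{g-1}-\Sigma_g\|\le C(\lambda x_g^{1/2}+\lambda^{1-p})\le Cx_g^{\epsilon'},\qquad\epsilon'=\frac{p-1}{2p}.$$

Fix a large $l_*$, and let $g_*$ be the generation with $l_*\le l_{g_*}<2l_*$. Summing two geometric series gives $E\|\Sigma_g-\Sigma_{g_*}\|\le C(2^{-\epsilon'g}+l_*^{-\epsilon\epsilon'})$. By (B.3),
$$E\|\Sigma_{g_*}\|^2=n^{-2}\sum_{b,b'\in\mathcal B_{g_*}}E\langle S_b,S_{b'}\rangle^2\le C(l_*)(n^{-1}+D^{-1})\to0.$$
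Letting $l_*\to\infty$ proves (B.8).

*Step 5: concentration.* By (B.5), $W_n$ is uniformly integrable. It therefore suffices to show that every subsequential limit in law, $W$, is constant. Fix $J=2^g$, and pass to a further subsequence along which the $J\times J$ matrix $\Gamma$ converges in law. Denote the limit again by $\Gamma$, so that $W=J^{-1}\mathbf 1^\top\Gamma\mathbf 1$ in law.

Since $l_g\to\infty$, (B.5) shows that $W$ and each $\Gamma_{bb}$ are bounded in $L^{5/2}$, uniformly in $J$. By (B.7) and uniform integrability, the off-diagonal entries have mean zero, and submatrices on disjoint index sets are independent.

Write $W=W'+W''$, where $W'=J^{-1}\mathrm{tr}\,\Gamma$. Then $\mathrm{var}\,W'\le C/J$. Let $\Theta$ be the largest eigenvalue of $\Gamma/J$. Only pairs of entries that share an index contribute to $E(W'')^2$, and so
$$E(W'')^2\le\frac4{J^2}\sum_bE\Big(\sum_{b'\ne b}\Gamma_{bb'}\Big)^2\le\frac8{J^2}E\|\Gamma\mathbf 1\|^2+\frac CJ\le8E(\Theta W)+\frac CJ.$$
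Before the limit is taken, $\Gamma/J$ and $\Sigma_g$ have the same nonzero eigenvalues. Thus $E\Theta\le CJ^{-\epsilon'}$ by (B.8) and Fatou's lemma. Since $\Theta\le W'$ is bounded in $L^{5/2}$, it follows that $E\Theta^2\to0$ as $J\to\infty$. Hence $\mathrm{var}\,W=0$. ∎

We now prepare the counterexamples. A *$z$-urn* with $q$ colours is the following sampling rule. If $t$ draws have been made, of which $N_e$ had colour $e$, the next draw has colour $e$ with probability
$$\frac1q\Big\{1+\frac{z(qN_e-t)}{1+z(t-1)}\Big\}. \tag{B.9}$$
For $0<z<1$ this is Pólya's urn. Its draws are conditionally independent given a Dirichlet probability vector with all parameters equal to $(1/z-1)/q$ (Blackwell and MacQueen 1973). For $z=-1/M$, with $q$ dividing $M+1$, it is sampling without replacement from $M+1$ balls divided equally among the colours. The draws are exchangeable in both cases.

**Lemma B.4** Let $z$ be a random parameter of these two kinds, with $Ez=0$ and $|z|\le\bar z\le1/2$. Given $z$, make prescribed numbers of draws from independent $z$-urns, such that $1+z(t-1)\ge1/2$ at every draw. Let $\sigma$ be the number of pairs of draws that come from a common urn. The total variation distance from independent uniform draws is at most
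$$C\bar z^2\min\{\sigma(\sigma-1),\ q\sigma\}.$$

**Proof.** Order the draws, and let $E_0$ denote expectation under the independent uniform law. Let $t_i$ count the earlier draws from the urn of draw $i$, and let $N_i$ count those among them with the colour of draw $i$. Then $\sum t_i=\sigma$. The variables $\Delta_i=qN_i-t_i$ are martingale differences, with $E_0\Delta_i^2\le qt_i$ and $E_0(|\Delta_i|\mid\text{past})\le2t_i$.

Given $z$, the likelihood ratio of the first $i$ draws is $\Lambda_i=\prod_{j\le i}(1+\beta_j\Delta_j)$, where $\beta_j=z/\{1+z(t_j-1)\}$. We have $|\beta_i|\le2\bar z$, and $|E_z\beta_i|\le2\bar z^2t_i$ when $t_i\ge1$. When $t_i=0$, $\Delta_i=0$. Let $\bar\Lambda$ be the final likelihood ratio averaged over $z$.

Telescoping gives $E_0|\Lambda_i-1|\le4\bar z\sigma$ and
$$\bar\Lambda-1=\sum_i\Delta_iE_z\{\beta_i(\Lambda_{i-1}-1)\}+\sum_i\Delta_iE_z\beta_i.$$
Thus $E_0|\bar\Lambda-1|\le20\bar z^2\sigma^2$. If $\sigma\le1$, then $\bar\Lambda=1$ because $Ez=0$. This proves the first bound.

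For the second bound, we claim that
$$(1-\bar\Lambda)_+\le\Big|\sum_i\Delta_iE_z\beta_i\Big|+16\bar z^2\sum_i\Delta_i^2.$$
If $\bar z|\Delta_i|\le1/4$ for all $i$, this follows from $\Lambda\ge1+\log\Lambda$ and from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Otherwise the right side exceeds one. The expectation of the right side is at most $2\bar z^2(q\sum t_i^3)^{1/2}+16\bar z^2q\sigma$. Since $\max t_i^2\le2\sigma$, the result follows. ∎

**Lemma B.5** Assume (K), (D1), (W) and (H). Let $\gamma>0$, $\theta<\theta'<1$ and $0\le\beta<\theta/2$. There are rapidly increasing integers $L_j$ and a stationary, pairwise independent field with marginal density $f$ having the following properties, where $n_j=L_j^N$ and $a_j=n_j^{-\beta}$.

(i) The joint density at up to $4r$ distinct sites lies between $\frac12\prod f(x_i)$ and $2\prod f(x_i)$.

(ii) Condition (M) holds for any $k,\mu$ such that, for all $j$ and $m\ge1$,
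$$\delta_j(m):=\min\{1,\ a_j^2m^4n_j^{-2},\ a_j^2m^2n_j^{\theta'-2}\}\le Cm^kn_j^{-\nu}. \tag{B.10}$$

(iii) For the samples on $I_j=\{1,\dots,L_j\}^N$ there are events $E_j$, with $\liminf P(E_j)>0$, conditionally on which
$$\frac{Q(G_1)}{a_jnD}\to\gamma K(0)m_wc^{-d},\qquad\frac{Q(G_2)}{a_jnD}\to\gamma R_Km_wc^{-d}$$
in probability, for $h=ch_0$ and each fixed $c$.

**Proof.** *The construction.* Take $L_1$ large and $L_{j+1}\ge e^{L_j}$. Put $P_0=1$, $q_j=\lceil n_j^{\theta'}/P_{j-1}\rceil$ and $P_j=q_jP_{j-1}$. Then $P_j\sim n_j^{\theta'}$, while $L_{j-1}$ and $P_{j-1}$ are bounded by powers of $\log n_j$. We shall define digits $\zeta_{i,j}\in\{0,\dots,q_j-1\}$ and set
$$U_i=\sum_{j\ge1}\zeta_{i,j}/P_j,\qquad X_i=\Psi(U_i).$$

To define $\Psi$, assign to the unit cubes of $\mathbb R^d$ consecutive subintervals of $[0,1)$ with lengths equal to their $F$-probabilities. Subdivide cubes dyadically, and intervals accordingly. Each $u$ then determines nested cubes, which shrink to a point $\Psi(u)$. The map $\Psi$ carries Lebesgue measure to $F$.

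Let $M_j$ be the least integer not below $4\cdot3^Nn_j/(a_jP_{j-1})$ such that $q_j$ divides $M_j+1$. A *mark* at level $j$ takes the two values
$$z_j^+=\gamma a_jP_{j-1}/n_j,\qquad z_j^-=-1/M_j,$$
with probabilities that give it mean zero. The probability of $z_j^+$ tends to $(1+4\cdot3^N\gamma)^{-1}$.

Suppose that the first $j-1$ digits of every site, called its *prefix*, have been defined. Generate level $j$ with fresh randomness as follows.

1. Make each site a centre with probability $1/n_j$, independently, and give the centres independent marks.
2. Attach each site to the lexicographically first centre within sup-distance $L_j$, if there is one. Sites with the same centre and the same prefix form a *group*.
3. In each group of at most $M_j/2$ sites, draw the new digits from a separate $z$-urn with $q_j$ colours, where $z$ is the mark of the centre.
4. Give all other sites independent uniform digits.

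The first $j$ digits at a site are a translation-equivariant function of independent, identically distributed inputs within sup-distance $4L_j$. The field is therefore stationary. Given the earlier levels and the positions of the centres, any two new digits are independent and uniform, because the marks have mean zero. Hence the $U_i$ are uniform and pairwise independent.

*Proof of (i).* By (B.9), the conditional likelihood ratio of the level-$j$ digits at up to $4r$ sites is $1+O(n_j^{\theta'-1})$, uniformly. For large $L_1$, the product over $j$ lies in $[1/2,2]$. These bounds are preserved by $\Psi$.

*Proof of (ii).* Let $U^{(j)}$ be the field obtained by replacing all digits after level $j$ by independent uniform ones. Fix $m$ sites, and let $\sigma$ count the pairs among them with equal prefixes at level $j$. Pairwise independence and the likelihood bounds above give
$$E\sigma\le m^2/P_{j-1},\qquad E\sigma(\sigma-1)\le Cm^4/P_{j-1}^2.$$
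Condition on the earlier levels and the positions of the centres. By exchangeability, Lemma B.4 applies to the chosen sites attached to each centre, with $\bar z\le Ca_jP_{j-1}/n_j$. Sum over the centres and take expectations. On the $m$ sites, the laws of $U^{(j)}$ and $U^{(j-1)}$ then differ by at most $C\delta_j(m)$ in total variation.

Let $S,S'$ be at distance $t$, with $m$ sites in total. Let $J$ be the largest index with $8\sqrt NL_J<t$, or zero if there is none. The restrictions of $U^{(J)}$ to $S$ and $S'$ are independent. Hence
$$\alpha(S,S')\le C\sum_{j>J}\delta_j(m)\le Cm^k\sum_{j>J}L_j^{-\mu}\le Cm^kt^{-\mu}.$$

*Proof of (iii).* Write $n=n_j$. Let $E_j$ be the event that $[1-L_j,2L_j]^N$ contains exactly one level-$j$ centre, that it lies in $I_j$, and that its mark is positive. Then $P(E_j)\to e^{-3^N}(1+4\cdot3^N\gamma)^{-1}>0$. The event is independent of the prefixes, and on it all sites of $I_j$ are attached to this centre.

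At most $3^Nn$ sites are attached to one centre. By pairwise independence and Chebyshev's inequality, one of its groups exceeds $M_j/2$ sites with probability at most $P_{j-1}^2/n\to0$. The levels after $j$ change the conditional law of the sample by at most $C\sum_{j'>j}\delta_{j'}(n)/P(E_j)\to0$ in total variation. We may therefore assume that every group in $I_j$ uses Pólya's urn, and that all later digits are independent and uniform.

Represent the Dirichlet vectors by gamma variables. Let $\tilde g$ be a step function on the $P_j$ equal subintervals of $[0,1)$, whose values are independent gamma variables with mean one and variance $v=q_jz_j^+/(1-z_j^+)$. Note that
$$v=O(n^{\theta'-1}),\qquad v/P_j\sim\gamma a_j/n.$$
Let $g$ be $\tilde g$ divided, on each of the $P_{j-1}$ prefix intervals, by its average there. Exponential bounds for gamma variables show that $g\le2$ with probability tending to one.

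Given such a $g$, the sample is part of a stationary, pairwise independent field whose marginal law $F_g$ is the image of $g(u)du$ under $\Psi$. This field has uniformly bounded four-site densities and dependence range $O(L_{j-1})$.

Let $G$ be $G_1$ or $G_2$. Put $\Delta=F_g-F$ and $\ell(x)=\int\{G(x,y)+G(y,x)\}\Delta(dy)$. Then
$$Q(G)=Q_g(G)+(n-1)\sum_i(\delta_{X_i}-F_g)(\ell)+n(n-1)(\Delta\otimes\Delta)(G), \tag{B.11}$$
where $Q_g$ is centred at $F_g$. Write $\tilde O_P$ for a bound in probability up to a power of $\log n$.

Lemma B.2, applied conditionally with $\nu=2+\theta$ and $C_0$ a power of $\log n$, gives $Q_g(G)=\tilde O_P(nD^{1/2})$. The Dirichlet covariance formula gives $E\Delta(u)^2\le(\gamma a_j/n)\int u^2dF$ for real $u$. Since $\iint G^2dF\,dF\le CD$, it follows that $E\int\ell^2dF\le CD/n$. By conditional pairwise independence, the second term of (B.11) is $O_P(nD^{1/2})$.

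The factor $(\Delta\otimes\Delta)(G)$ is the quadratic form of the kernel $G(\Psi(u),\Psi(u'))$, evaluated at $g-1$. By Schur's test, this kernel is a bounded operator on $L^2[0,1]$. Each prefix average of $\tilde g$ has variance $v/q_j$, so $\|g-\tilde g\|_2=\tilde O_P(n^{-1/2})$. Replacing $g$ by $\tilde g$ therefore changes the form by at most
$$\|g-\tilde g\|_2\|\ell\|_{L^2(F)}+C\|g-\tilde g\|_2^2=\tilde O_P(D^{1/2}/n).$$
Let $G_{ee'}$ be the integral of the kernel over the product of subintervals $e$ and $e'$. The form at $\tilde g-1$ is quadratic in independent centred variables with fourth moments $O(v^2)$. It has mean $v\sum_eG_{ee}$, and variance at most
$$Cv^2\sum_{e,e'}G_{ee'}^2\le C(v/P_j)^2D\le CD/n^2.$$

Finally, $P_j\sum_eG_{ee}=EG(\Psi(U),\Psi(U'))$, where $U,U'$ are drawn independently from one uniformly chosen subinterval. For fixed $\eta>0$, a bounded set meets only $O(D)=o(P_j)$ dyadic cubes of side about $\eta h_0$. The endpoints of their intervals thus meet a vanishing fraction of the $P_j$ subintervals. It follows that $|\Psi(U)-\Psi(U')|/h_0\to0$ in probability. Since $K$ is uniformly continuous,
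$$P_j\sum_eG_{ee}=\int G(x,x)\,dF+o(D).$$
Substituting into (B.11), we obtain
$$\frac{Q(G)}{nD}=\gamma a_j\Big\{D^{-1}\int G(x,x)\,dF+o(1)\Big\}+\tilde O_P(D^{-1/2}).$$
The last term is $o_P(a_j)$, because $\beta<\theta/2$. The expression in braces tends to $K(0)m_wc^{-d}$ for $G_1$, and to $R_Km_wc^{-d}$ for $G_2$. ∎

### B2 Proofs of the theorems

**Proof of Theorem 3.1.** If $\nu>2+\theta$, replace it by $2+\theta$. Lemma B.2 gives $Q(G_1)/(nD)=O_P(D^{-1/2}+n^{1-\nu/2})$. The result follows from Lemma B.1(i) and (ii). ∎

**Proof of Theorem 3.2.** We first show that, for fixed $c$ and $G\in\{G_1,G_2\}$,
$$Q(G)=o_P(nD). \tag{B.12}$$
For $\nu>2$ this follows from Lemma B.2. Assume therefore that $\nu\le2$, so that Lemma B.3 applies.

Let $\Pi$ be the operator that averages over the cells of a cubic grid of side $\eta h_0$, and put $G^\eta=(\Pi\otimes\Pi)G$. This kernel has the form (B.2), with $\Pi u_t$ and $\Pi v_t$. In the explicit representations of $G_1$ and $G_2$,
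$$\lim_{\eta\to0}\limsup_{n\to\infty}\big(\|u_t-\Pi u_t\|_{L^2(F)}+\|v_t-\Pi v_t\|_{L^2(F)}\big)=0$$
for each $t$. This uses the uniform continuity of $K$ and the convergence $\Pi w\to w$ in $L^2$. By (B.1), the Cauchy–Schwarz inequality and dominated convergence, both
$$(nD)^{-1}E|(\Xi\otimes\Xi)(G-G^\eta)|\qquad\text{and}\qquad D^{-1}\int|(G-G^\eta)(x,x)|\,dF$$
tend to zero when first $n\to\infty$ and then $\eta\to0$.

For fixed $\eta$, write $G^\eta(x,y)=D\sum g_{AA'}1_A(x)1_{A'}(y)$, where $A,A'$ run over the cells. The coefficients are bounded, and each cell has boundedly many partners with a nonzero coefficient. The off-diagonal pairs can thus be divided into boundedly many matchings. Within each matching, use
$$2\,\Xi(A)\Xi(A')=\Xi(A\cup A')^2-\Xi(A)^2-\Xi(A')^2.$$
Lemma B.3 extends to sums with bounded weights, by integrating over the level sets of the weights. The centring constants cancel in the off-diagonal terms, and we obtain
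$$(nD)^{-1}(\Xi\otimes\Xi)(G^\eta)-D^{-1}\int G^\eta(x,x)\,dF\to0\quad\text{in }L^1.$$
The same therefore holds for $G$. Subtracting the diagonal sum, which obeys the law of large numbers by (B.1), proves (B.12).

By Lemma B.1(ii) and (iii), $ISE(ch_0)/\rho\to\mathcal M(c)$ and $V(ch_0)/\rho\to0$ in probability, uniformly in $c$. Together with Lemma B.1(i), this gives the first assertion. The three functions $(SCV-T)/\rho$, $ISE/\rho$ and $MISE/\rho$ thus converge uniformly to the same positive continuous function. Since $\hat h$ minimises the first, (2.1) follows. ∎

**Proof of Theorem 3.3.** Apply Lemma B.5 with $\beta=0$ and $\gamma=2R_K/\{2K(0)-R_K\}$. A minimum is at most any weighted geometric mean of its terms, so
$$\delta_j(m)\le\begin{cases}m^kn_j^{-2},&k\ge4,\\ m^kn_j^{-2+\theta'(4-k)/2},&2<k<4,\\ m^kn_j^{-k(1-\theta'/2)},&1<k\le2.\end{cases}$$
Hence (B.10) holds in each of the three cases, if $\theta'$ is close enough to $\theta$.

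Since $P(E_j)$ is bounded away from zero, parts (ii) and (iii) of Lemma B.1 remain valid conditionally on $E_j$. Combining them with Lemma B.5(iii), we find that, in conditional probability and uniformly in $c$,
$$\frac{ISE(ch_0)}\rho\to\mathcal M(c)+\gamma R_Km_wc^{-d},\qquad\frac{SCV(ch_0)-T}\rho\to c^{2r}\int B_f^2w-R_Km_wc^{-d}.$$
The second limit is strictly increasing, so $\hat h/h_0\to c_1$. The first limit and $\mathcal M$ both have negative derivative at $c_1$, so neither is minimised there. Both ratios in (2.1) therefore converge to constants greater than one. ∎

**Proof of Theorem 3.4.** Apply Lemma B.5 with $\gamma=1$, any $\theta'\in(\theta,1)$, and $\beta=\nu/2-1\in[0,\theta/2)$. Then $\delta_j(m)\le m^4n_j^{-\nu}$, so (M) holds. Since $D^{-1/2}=o(a_j)$, Lemmas B.1 and B.5(iii) give, conditionally on $E_j$,
$$\frac{V(ch_0)}{a_j\,MISE(ch_0)}\to-\frac{2K(0)m_wc^{-d}}{\mathcal M(c)}\ne0$$
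in probability, where $a_j=n^{1-\mu/(2N)}$. For $\mu<2N$, the field constructed for $\mu=2N$ also satisfies (M), which gives the last assertion. ∎
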